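# A short convergence proof for the componentwise Dinkelbach algorithm under contraction-type conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Günther, Orzan and Precup introduced a componentwise Dinkelbach algorithm for a ratio $A/B$, with $A$ bounded below and $B$ between two positive constants. Their main theorem asserts its convergence in Hilbert spaces under contraction-type conditions on the partial derivatives. We give a short proof based on two facts: the iterates are approximate partial minimizers of one fixed functional, and any two such points are close. The proof needs no recursive inequality, no coercivity assumption and no bound on the derivatives of $B$. It also shows that the limit is the unique global minimizer. We do require a lower bound on the limit $\lambda^*$ of the objective values, which is automatic if $\lambda^*\ge-1$. The original proof tacitly uses the stronger condition $\lambda^*\ge0$. Examples show that the theorem is false without a lower bound and that our threshold is sharp.

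**KEYWORDS** Fractional optimization; Dinkelbach type algorithm; approximate partial minimizer; global minimizer

**AMS SUBJECT CLASSIFICATIONS** 90C32; 49M37; 46N10

## 1. Introduction and preliminaries

Many optimization models measure performance by a quotient, such as cost per unit of output (see Stancu-Minasian [1]). The method of Dinkelbach [2] minimizes a quotient $A/B$ through a sequence of problems with objective $A-\lambda B$. It has inexact, proximal and coordinate variants (see, e.g. Orzan and Precup [3], Boţ and Csetnek [4], Yuan [5]). This paper concerns the variant of Günther, Orzan and Precup [6], which updates two blocks of variables in turn.

Let $D_1$ and $D_2$ be nonempty subsets of real normed spaces $X$ and $Y$, whose norms are both written $|\cdot|$. As in [6], we always assume that $A,B:D_1\times D_2\to\mathbb R$ satisfy

$$\inf A>-\infty,\qquad 0<c\le B\le C$$

for some constants $c$ and $C$. Given $f:D_1\times D_2\to\mathbb R$ and $\varepsilon\ge0$, we call $(x,y)\in D_1\times D_2$ an *$\varepsilon$-partial minimizer* of $f$ if

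$$f(x,y)\le f(x',y)+\varepsilon\quad\text{and}\quad f(x,y)\le f(x,y')+\varepsilon\qquad\text{for all }x'\in D_1,\ y'\in D_2 .$$

For $\varepsilon=0$ these are the *partial minimizers* of [6].

The main result of [6] is its Theorem 4.4, completed by its Remark 4.2. It states that, for $C^1$ functionals on a product of Hilbert spaces, the iterates converge to a partial minimizer of $A/B$ under four hypotheses (H1)–(H4), recalled in Section 4. The proof there, the only one known to us, treats the optimality conditions of the two subproblems as perturbed fixed point equations. These equations hold at different points, $(x_k,y_{k-1})$ and $(x_k,y_k)$, and the lag produces a two-index recursion for $|x_{k+p}-x_k|$. The recursion is resolved by a lemma of Precup [7, Lemma 3.2], after the iterates have been bounded by (H1) and the perturbations by (H2).

We compare function values instead, which removes the lag. Steps $k$ and $k+1$ together show that the single point $(x_k,y_k)$ is an $\varepsilon_k$-partial minimizer of $A-\lambda^*B$, where $\lambda^*$ is the limit of the objective values and $\varepsilon_k\to0$. Convergence then follows from a diameter estimate that does not involve the algorithm. The perturbation terms, the boundedness argument, the recursion and the lemma from [7] all disappear, together with (H1) and (H2).

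The statement in [6] needs one correction: as printed, it is false for sufficiently negative $\lambda^*$. Its proof uses $\lambda^*$ in place of $|\lambda^*|$ in the estimate following formula (14) there, and so covers the case $\lambda^*\ge0$. We prove the theorem under a weaker condition (H5), which holds whenever $\lambda^*\ge-1$. Example 4.4 shows that the threshold in (H5) cannot be lowered for any values $c_1>0$, $0<c_2<1$ of the constants involved.

The tools are classical. Obtaining convergence from the closeness of approximate fixed points is the idea of the proofs of the contraction principle by Boyd and Wong [8] and Palais [9]. Its counterpart for approximate Nash equilibria is Tikhonov well-posedness (see Margiocco et al. [10]). The matrix contraction condition is of Perov type, as in [6, 7]. Bounding a gradient by testing one gradient step is standard (see Nesterov [11] and, for alternating minimization, Beck and Tetruashvili [12]). Our contribution is the reduction to these tools in Theorem 4.1, together with the correct range of $\lambda^*$.

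Section 2 contains the diameter estimate (Proposition 2.1), and Section 3 recalls the algorithm. Section 4 proves its convergence (Theorems 4.1 and 4.2) and ends with the counterexamples. No result from the cited works is used in the proofs.

## 2. The distance between approximate partial minimizers

In Hilbert spaces we identify the partial Fréchet derivatives $f'_x$ and $f'_y$ with elements of $X$ and $Y$. A map $T$ from $X\times Y$ into a normed space is called *$(p,q)$-Lipschitz* if

$$|T(x,y)-T(\bar x,\bar y)|\le p|x-\bar x|+q|y-\bar y|\qquad\text{for all }x,\bar x\in X,\ y,\bar y\in Y.$$

**Proposition 2.1:** *Let $X,Y$ be real Hilbert spaces and let $f:X\times Y\to\mathbb R$ be of class $C^1$. Suppose that $x-f'_x(x,y)$ is $(c_{11},c_{12})$-Lipschitz and $y-f'_y(x,y)$ is $(c_{21},c_{22})$-Lipschitz, where $c_{ij}\ge0$ and*

$$c_{11}<1,\qquad c_{22}<1,\qquad \Delta:=(1-c_{11})(1-c_{22})-c_{12}c_{21}>0. \tag{1}$$

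*Then there is a constant $K$, depending only on the $c_{ij}$, such that for every $\varepsilon\ge0$ any two $\varepsilon$-partial minimizers $(x,y)$, $(\bar x,\bar y)$ of $f$ satisfy*

$$|x-\bar x|+|y-\bar y|\le K\sqrt\varepsilon .$$

**Proof:** Put $g=f'_x(x,y)$. Since $f'_x(\cdot,y)$ is Lipschitz with constant $1+c_{11}\le2$,

$$\varepsilon\ge f(x,y)-f(x-g/2,y)=\int_0^{1/2}\langle f'_x(x-tg,y),g\rangle\,dt\ge\int_0^{1/2}(1-2t)|g|^2\,dt=\frac{|g|^2}{4}.$$

By the same argument, both partial derivatives have norm at most $2\sqrt\varepsilon$ at both points. For $u=|x-\bar x|$ and $v=|y-\bar y|$, the triangle inequality and the Lipschitz conditions therefore give

$$u\le c_{11}u+c_{12}v+4\sqrt\varepsilon,\qquad v\le c_{21}u+c_{22}v+4\sqrt\varepsilon .$$

Eliminating $v$, respectively $u$, we get $\Delta u\le4(1-c_{22}+c_{12})\sqrt\varepsilon$ and $\Delta v\le4(1-c_{11}+c_{21})\sqrt\varepsilon$. ∎

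## 3. The componentwise Dinkelbach algorithm

The following procedure is [6, Algorithm 3.2].

**Algorithm 3.1:**

**Step 0.** Choose $(x_0,y_0)\in D_1\times D_2$ and put $\lambda_0=A(x_0,y_0)/B(x_0,y_0)$.

**Step $k$** ($k\ge1$). Choose successively

$$x_k\in\operatorname*{argmin}_{x\in D_1}\,(A-\lambda_{k-1}B)(x,y_{k-1}),\qquad y_k\in\operatorname*{argmin}_{y\in D_2}\,(A-\lambda_{k-1}B)(x_k,y),$$

and put $\lambda_k=A(x_k,y_k)/B(x_k,y_k)$.

**Remark 3.1:** As in [6], the convergence results concern any sequences that obey these rules. Thus the minima are understood to be attained, and any minimizer may be selected.

## 4. Convergence of the componentwise Dinkelbach algorithm

The first result uses only the standing bounds on $A$ and $B$. Its first assertion is [6, Theorem 4.1], which we obtain from the same inequality as the second.

**Theorem 4.1:** *The sequence $(\lambda_k)$ is nonincreasing and has a finite limit $\lambda^*$. For each $k\ge1$, the point $(x_k,y_k)$ is an $\varepsilon_k$-partial minimizer of $F$, where*

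$$F:=A-\lambda^*B,\qquad \varepsilon_k:=2C(\lambda_{k-1}-\lambda^*).$$

**Proof:** By the choice of $y_k$, the inequality

$$(A-\lambda_{k-1}B)(x,y)\ \ge\ (A-\lambda_{k-1}B)(x_k,y_k)=(\lambda_k-\lambda_{k-1})B(x_k,y_k) \tag{2}$$

holds whenever $x=x_k$. In particular it holds at $(x_k,y_{k-1})$, and hence, by the choice of $x_k$, whenever $y=y_{k-1}$. Its left side vanishes at $(x_{k-1},y_{k-1})$, so $\lambda_k\le\lambda_{k-1}$. The limit $\lambda^*$ is finite because $A/B$ is bounded below.

The left side of (2) is at most $F(x,y)$, and the right side is at least $-\varepsilon_k/2$. Using this at steps $k$ and $k+1$, we find that for all $x\in D_1$ and $y\in D_2$,

$$F(x_k,y)\ge-\varepsilon_k/2,\qquad F(x,y_k)\ge-\varepsilon_{k+1}/2\ge-\varepsilon_k/2 .$$

Since $F(x_k,y_k)=(\lambda_k-\lambda^*)B(x_k,y_k)\le\varepsilon_k/2$, the assertion follows. ∎

From now on, $D_1=X$ and $D_2=Y$ are real Hilbert spaces and $A,B$ are of class $C^1$. Following [6], fix constants with

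$$c_2>0,\qquad c_1\ge\max\{1,\lambda_0\}+\lambda_0c_2, \tag{3}$$

and set

$$\begin{aligned}N_{11}(x,y)&=c_1x-A'_x(x,y),&\qquad N_{12}(x,y)&=c_1y-A'_y(x,y),\\ N_{21}(x,y)&=c_2x-B'_x(x,y),& N_{22}(x,y)&=c_2y-B'_y(x,y).\end{aligned}$$

The hypotheses of [6] are the following. The first two are listed only for comparison.

**(H1)** $A(x,y)\to\infty$ as $|x|\to\infty$, uniformly in $y$.

**(H2)** $B'_x$ and $B'_y$ are bounded.

**(H3)** For $i=1,2$, the map $N_{1i}$ is $(a_{i1},a_{i2})$-Lipschitz and $N_{2i}$ is $(b_{i1},b_{i2})$-Lipschitz, with positive constants $a_{ij},b_{ij}$.

**(H4)** The numbers $c_{ij}:=a_{ij}+b_{ij}$ satisfy (1).

In place of the tacit assumption $\lambda^*\ge0$, we use

**(H5)** $c_1+(1-c_2)\lambda^*\ge0$.

**Theorem 4.2:** *Assume (H3) and (H4), together with (H5), which is automatic if $\lambda^*\ge-1$. Then $(x_k,y_k)$ converges to a partial minimizer $(x^*,y^*)$ of $A/B$, at which $A/B$ takes the value $\lambda^*$.*

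**Proof:** Put $d=c_1-\lambda^*c_2$. From (3) and $\lambda^*\le\lambda_0$ we have $d\ge\max\{1,\lambda^*\}$. Condition (H5) says that $d\ge-\lambda^*$, so it is indeed automatic if $\lambda^*\ge-1$, and it gives $d\ge\max\{1,|\lambda^*|\}$. For $f=F/d$ we have

$$x-f'_x=\frac1dN_{11}-\frac{\lambda^*}{d}N_{21},\qquad y-f'_y=\frac1dN_{12}-\frac{\lambda^*}{d}N_{22}.$$

The coefficients have modulus at most $1$, so $f$ satisfies the assumptions of Proposition 2.1 by (H3) and (H4).

Since $(\varepsilon_k)$ is nonincreasing and $d\ge1$, Theorem 4.1 shows that all $(x_m,y_m)$ with $m\ge k$ are $\varepsilon_k$-partial minimizers of $f$. Hence

$$|x_m-x_k|+|y_m-y_k|\le K\sqrt{\varepsilon_k}\qquad(m\ge k\ge1).$$

As $\varepsilon_k\to0$, the iterates form a Cauchy sequence, with limit $(x^*,y^*)$, say.

By continuity, $A/B$ equals $\lambda^*$ at this point, so $F(x^*,y^*)=0$. Letting $k\to\infty$ in Theorem 4.1 gives $F(x,y^*)\ge0$ and $F(x^*,y)\ge0$ for all $x,y$. Thus $A/B\ge\lambda^*$ at all points $(x,y^*)$ and $(x^*,y)$. ∎

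**Remark 4.1:** Condition (H5) holds for every starting point if $A\ge-B$, and in particular if $A\ge0$. This covers [6, Example 4.5], where $\lambda^*$ is negative.

The proof of the convergence theorem is now complete. The same diameter estimate also strengthens its conclusion.

**Corollary 4.3:** *Under (H3)–(H5), the point $(x^*,y^*)$ is the unique global minimizer of $A/B$.*

**Proof:** The functional $f=F/d$ is bounded below. Choose $w_n\in X\times Y$ with $f(w_n)\le\inf f+1/n$. Both $w_n$ and $(x^*,y^*)$ are $1/n$-partial minimizers of $f$, so $w_n\to(x^*,y^*)$ by Proposition 2.1. Hence $\inf f=f(x^*,y^*)=0$, that is, $A/B\ge\lambda^*$ everywhere. Any point where equality holds minimizes $f$, and so equals $(x^*,y^*)$ by Proposition 2.1 with $\varepsilon=0$. ∎

It remains to show that (H5) cannot be omitted, even when (H1) and (H2) hold.

**Example 4.4:** Let $c_1>0$, $0<c_2<1$ and $\lambda\in\mathbb R$ be any numbers with

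$$c_1\ge1+\lambda c_2,\qquad c_1+(1-c_2)\lambda<0 .$$

By (3), the first inequality is necessary for $\lambda$ to occur as $\lambda^*$. The second is the negation of (H5). We construct a divergent run with $\lambda^*=\lambda$ for which (3) and (H1)–(H4) hold.

The second inequality shows that $\lambda<0$ and allows us to choose $\theta$ with $c_1/|\lambda|<\theta<1-c_2$. The function

$$\varphi(x)=\frac{c_1}{2}x^2+|\lambda|(1+\theta\cos x)$$

is even and coercive, and $\varphi''(0)<0$. It therefore attains its minimum $M$ at points $\pm t$ with $t>0$. Take $X=Y=\mathbb R$ and

$$A(x,y)=\frac{c_1}{2}(x^2+y^2)-M,\qquad B(x,y)=1+\theta\cos x .$$

Then $A-\lambda B=\varphi(x)-M+c_1y^2/2$ is nonnegative and vanishes at $(\pm t,0)$. Consequently

$$x_k=(-1)^kt,\qquad y_k=0,\qquad\lambda_k=\lambda\qquad(k\ge0)$$

is a run of Algorithm 3.1, and $(x_k)$ diverges.

The standing bounds, (3), (H1) and (H2) clearly hold. Moreover,

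$$N_{11}=N_{12}=0,\qquad N_{21}=c_2x+\theta\sin x,\qquad N_{22}=c_2y .$$

So (H3) and (H4) hold with $b_{11}=c_2+\theta<1$, $b_{22}=c_2$, and all other constants positive and sufficiently small.

An explicit instance is $c_1=2$, $c_2=\theta=1/4$, $\lambda=-4\pi$. Here $t=\pi/2$ and

$$A(x,y)=x^2+y^2-\frac{\pi^2}{4}-4\pi,\qquad B(x,y)=1+\frac14\cos x. \tag{4}$$

**Remark 4.2:** Divergence can occur even if every subproblem has exactly one solution. Start the algorithm for (4) at $(0,0)$, so that $-4\pi<\lambda_0<-8$. If $-4\pi<\lambda_{k-1}<-8$, the minimizers of $A-\lambda_{k-1}B$ are $(\pm t_k,0)$, where $t_k\in(0,\pi/2)$ solves $t_k/\sin t_k=|\lambda_{k-1}|/8$. The minimum $-4\pi$ of $A/B$ is attained only at $(\pm\pi/2,0)$, so $-4\pi<\lambda_k<\lambda_{k-1}$. Hence $(t_k)$ is strictly increasing.

Let $E$ be the closure of $\{0\}\cup\{(-1)^kt_k:k\ge1\}$. It contains none of the points $(-1)^{k+1}t_k$. Define $h(x)=(x-p)^2(q-x)^2/(q-p)^2$ on each bounded component $(p,q)$ of $\mathbb R\setminus E$, and $h(x)=\operatorname{dist}(x,E)^2$ elsewhere. Then $h\ge0$ vanishes exactly on $E$ and has a $2$-Lipschitz derivative.

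Replacing $A$ by $A+h(x)/8$ preserves (3) and (H1)–(H4), now with $a_{11}=1/4$ and $b_{11}=1/2$. By induction, the values $\lambda_k$ are unchanged, and the only solutions at step $k$ are $x_k=(-1)^kt_k$ and $y_k=0$. This sequence diverges.
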